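# Smooth Density-Ratios, Plug-in Estimators, and the Price of Data-driven Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density-ratio $f=dQ/dP$ is often estimated by fitting one function to each sample, dividing, and tuning shared hyperparameters on both samples. We determine how much tuning this approach needs to be minimax optimal. A *plug-in with $b$ bits* is any list of $2^b$ quotients of separately computed functions, together with any rule for choosing among them. We assume that $\log f$ is $\beta$-Hölder and that $P$ is an arbitrary distribution on a set of covering dimension $d$ in $[0,1]^D$. The smaller sample size is $m$.

For $1<\beta<d/2$, reaching the optimal $L_{1,P}$ rate $m^{-\beta/(2\beta+d)+o(1)}$ takes
$$m^{(d-2\beta)/(d+2\beta)+o(1)}\ \text{ bits.}$$
This many bits suffice. With polynomially fewer, every plug-in is polynomially slower, even if an oracle makes the choice. For $\beta>d/2$, in contrast, $O(\log\log m)$ bits give the optimal rate up to logarithms. Combined with the known case $\beta\le1$, this shows that plug-ins with polylogarithmically many bits reach the optimal exponent exactly when $\beta\le1$ or $\beta\ge d/2$.

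## 1 INTRODUCTION

There are two common ways to estimate the ratio $f=dQ/dP$ from samples of $Q$ and $P$. *Plug-in* estimators divide one density estimate by another, while *direct* estimators fit $f$ to both samples at once. Machine Learning has largely favored the direct approach, on the principle that one should not solve a harder problem as an intermediate step [2, 3]. Spatial epidemiology has kept the plug-in, and chooses its smoothing parameters jointly from the two samples [4, 5].

Kpotufe [1] gave guarantees for the second practice. A quotient of empirical ball masses, with a common radius picked from data, nearly attains the minimax rate for Hölder ratios of order $\beta\le1$. It needs no smoothness of the densities, and it adapts to the intrinsic dimension $d$. Higher smoothness on structured data was left open there, with the expectation that it calls for more elaborate estimators.

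We ask whether it calls for a different *kind* of estimator. Any direct estimate can be passed off as a hyperparameter, so the question is quantitative: how many candidates must the tuning step choose from? We place no restriction on how the numerator and denominator are computed, except that each sees only its own sample.

**Results.** Let $\log f$ be $\beta$-Hölder, let $P$ be arbitrary on a set of covering dimension $d$, and let $m$ be the smaller sample size. Put
$$\theta^*=\frac{d-2\beta}{d+2\beta}.$$

- If $1<\beta<d/2$, a plug-in needs $\exp(m^{\theta^*-o(1)})$ candidates to reach the minimax exponent. Thus no selection from polynomially many bandwidths, kernels or fitting methods can match direct estimation.
- This number is sharp. Moreover, a polylogarithmic number of candidates is enough once $\beta>d/2$. Given that budget and an upper bound on $\beta$, one procedure attains the minimax rate up to logarithms without knowing $\beta$, $d$ or the support.
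- If $1<\beta<d/2$ and there are $\exp(m^{\theta+o(1)})$ candidates with $\theta<\theta^*$, the best exponent lies between $\frac{1+(\beta-1)\theta}{d+2}$ and $\frac{1+(\beta-1)\theta}{d+2-2\beta}$. For $d\gg\beta$, ordinary tuning ($\theta=0$) therefore barely improves on the Lipschitz exponent $1/(d+2)$ of [1].

**Paper outline.** Section 2 discusses prior work and the origin of the threshold. Section 3 gives definitions, and Section 4 states the results and the procedure. Section 5 proves the theorems from lemmas whose proofs are in the appendix.

## 2 OVERVIEW AND PRIOR WORK

**Direct estimators.** The benchmark is the rate $m^{-\beta/(2\beta+d)}$. It cannot be improved, because density estimation is a special case [1, 6]. Direct methods include least-squares importance fitting [7] and neural network estimators [8]. For higher smoothness, the closest result to ours is that of Holzmann and Meister [9]. Their direct local polynomial estimator attains the pointwise minimax rate for every $\beta$, for bounded Lebesgue densities satisfying a local lower bound on mass.

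**Plug-ins.** Kelsall and Diggle [4] showed the advantage of choosing the two bandwidths jointly. The estimator of [1] is a jointly tuned plug-in with about $\log m$ candidates. As noted in [9], the existing kernel and nearest-neighbor quotients exploit at most Lipschitz smoothness of the ratio. These statements concern particular estimators. We know of no published lower bound that covers all jointly tuned plug-ins and separates them from direct estimation.

**Why $d/2$.** To use smoothness beyond Lipschitz, the two halves of a plug-in must fit local models in the same coordinates. When $P$ is arbitrary, suitable coordinates depend on $P$, and each half has to infer them from its own sample. At accuracy $\epsilon$ there are $\epsilon^{-d/\beta}$ local decisions, and the evidence for each differs between the halves by about $\epsilon$. The best probability of agreeing turns out to be about $\exp(-\epsilon^2\cdot\epsilon^{-d/\beta})$. Tuning must search for this event, which stops being exponentially rare at $\beta=d/2$.

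**Borrowed tools.** The square in this heuristic is familiar from the parallel repetition of two-player games. Our Lemma 6 adapts the proofs of Raz [10] and Holenstein [11], with Rao's refinement for projection games [12], to real-valued answers. The upper bound follows the idea of Raz's counterexample to strong repetition [13] and the related rounding schemes [14]: correlated sampling pays for squared discrepancies. We combine it with the exponential mechanism [15], as is done for replicable algorithms [16]. The local fits resemble local likelihood density estimates [17], and Proposition 1 uses a multiplicative pilot as in [18].

## 3 PRELIMINARIES

### 3.1 Data and Distributions

We observe independent samples $\mathbf X_P\sim P^N$ and $\mathbf X_Q\sim Q^n$ in $[0,1]^D$, and set $m=n\wedge N$. The dyadic cubes of *level* $\ell$ have side $2^{-\ell}$ and partition $[0,1]^D$. The Hölder norm $\|u\|_\beta$ bounds the derivatives of $u$ up to order $\lceil\beta\rceil-1$, and the Hölder constants of exponent $\beta-\lceil\beta\rceil+1$ of the top derivatives.

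**Definition 1.** Fix $\beta,\lambda>0$, $C_0\ge1$ and integers $1\le d\le D$. The class $\mathcal P$ consists of all pairs $(P,Q)$ such that:

- the support $\mathcal X$ of $P$ meets at most $C_02^{\ell d}$ cubes of level $\ell$, for every $\ell\ge0$;
- $f=dQ/dP=e^u$ for a function $u$ on $[0,1]^D$ with $\|u\|_\beta\le\lambda$.

In particular, $f$ is bounded away from $0$ and $\infty$. Nothing else is assumed of $P$. The norm of $L_p(P)$ is written $\|\cdot\|_{p,P}$.

Constants $c,C$ and the symbols $\lesssim,\asymp$ may depend on the fixed parameters. The symbol $\lessapprox$ also hides a power of $\log m$. Throughout, $m$ is sufficiently large, and $[\![t]\!]=\min(1,|t|)$.

### 3.2 Tuned Plug-ins

**Definition 2.** Let $\omega$ be shared randomness, independent of the data. A *plug-in with $b$ bits* consists of at most $2^b$ candidates
$$\hat f_j(x)=\frac{A_j(x;\mathbf X_Q,\omega)}{B_j(x;\mathbf X_P,\omega)},\qquad A_j\in[0,\infty),\quad B_j\in(0,\infty],$$
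and a rule $J(\mathbf X_P,\mathbf X_Q,\omega)$. It returns $\hat f_J$. All of these maps are arbitrary measurable functions.

Both of our theorems use the following standard fact; see e.g. [11].

**Lemma 1** (Correlated sampling). *Fix a $\sigma$-finite base measure. From shared randomness one can generate a draw $Y_p\sim p$ for each density $p$, so that for all densities $p,q$ and all sets $G$,*
$$\Pr(Y_p=Y_q\in G)\ \ge\ \frac{\int_G\min(p,q)}{\int\max(p,q)}.$$
*In particular, $\Pr(Y_p\ne Y_q)\le2\,\mathrm{TV}(p,q)$.*

*Proof.* Let points $(y,t)$ with $t\ge0$ arrive as a Poisson process. Let $Y_p$ be the $y$ of the first point with $t\le p(y)$. The first point under $\max(p,q)$ is uniform in that region, and both draws use it if it lies under $\min(p,q)$. □

## 4 MAIN RESULTS

### 4.1 The Critical Number of Bits

**Theorem 1** (Sufficient tuning). *Procedure 1 below is a plug-in with $b$ bits that uses only $m$, $b$, $D$ and a bound $\bar\beta$. For every class $\mathcal P$ with $\beta\le\bar\beta$, there is $C$ such that the following holds. Suppose that*
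$$b\ge4\log_2\log m\ \ \text{ if }\beta>d/2,\qquad\quad b\ge m^{\theta^*}(\log m)^C\ \ \text{ if }\beta\le d/2.$$
*Then for every $(P,Q)\in\mathcal P$, with probability at least $1-C/m$,*
$$\|\hat f_J-f\|_{1,P}\le\|\hat f_J-f\|_{2,P}\le m^{-\beta/(2\beta+d)}(\log m)^C.$$

**Theorem 2** (Necessary tuning). *Let $1<\beta<d/2$ and $0\le\theta<\theta^*$. Put*
$$\kappa=(\beta-1)(d-2+2^{1-d}),\qquad \alpha(\theta)=\frac{\beta}{2\beta+d}\cdot\frac{d+\kappa\theta}{d+\kappa\theta^*}\ <\ \frac{\beta}{2\beta+d}.$$
*For every $\alpha>\alpha(\theta)$ and every sequence of plug-ins with $b\le m^{\theta+o(1)}$ bits,*
$$\sup_{(P,Q)\in\mathcal P}\ \Pr\Big(\min_j\|\hat f_j-f\|_{1,P}> m^{-\alpha}\Big)\to1.$$

**Remark 1.** Theorem 2 allows the larger sample to be of any size, and it allows the choice of $j$ to use the true $f$. It also covers $p$ real hyperparameters in a bounded range, provided the estimate is $m^{O(1)}$-Lipschitz in them, since a grid with $O(p\log m)$ bits then suffices.

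Below the critical budget, a simple estimator comes close to Theorem 2.

**Proposition 1.** *Let $\beta>1$ and $0\le\theta\le d/(2\beta+d)$. There is a plug-in with $O(m^\theta\log m)$ bits, depending on $\mathcal P$, such that with probability at least $1-C/m$,*
$$\|\hat f_J-f\|_{2,P}\lessapprox m^{-(1+(\beta-1)\theta)/(d+2)}.$$

For $\theta\ge0$, let $\alpha_{\rm opt}(\theta)$ be the supremum of the $\alpha$ for which some plug-in with $m^{\theta+o(1)}$ bits has $L_{1,P}$ error at most $m^{-\alpha}$, with probability tending to one uniformly over $\mathcal P$.

**Corollary 1.** *We have $\alpha_{\rm opt}(\theta)=\beta/(2\beta+d)$ if and only if $\beta\le1$ or $\theta\ge\theta^*$. In all other cases,*
$$\frac{1+(\beta-1)\theta}{d+2}\ \le\ \alpha_{\rm opt}(\theta)\ \le\ \alpha(\theta)\ \le\ \frac{1+(\beta-1)\theta}{d+2-2\beta}.$$

*Proof.* For $\beta\le1$, the single quotient of [1, Corollary 1] attains the minimax rate up to logarithms. The other claims follow from the three results above, except for the last inequality. For that, write
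$$\alpha(\theta)=\frac{\beta(d+\kappa\theta)}{d(2\beta+d)+\kappa(d-2\beta)}.$$
Since $(\beta-1)(d-2)\le\kappa\le(\beta-1)d$, the numerator is at most $\beta d(1+(\beta-1)\theta)$ and the denominator is at least $\beta d(d+2-2\beta)$. □

### 4.2 A Plug-in That Attains the Bound

**Intuition.** In each cube, each half picks a *window*. This is a set that holds most of the local mass and on which polynomial fitting is well conditioned. The half then fits an exponentiated polynomial by a rule that commutes, up to a small error, with multiplying the measure by such functions. If both halves pick the same windows, the roughness of $P$ cancels in the quotient. To make agreement likely, each half first reweights its sample by a random field, which masks the factor $f$.

We describe the construction for one guess of $(\beta,d)$. Set
$$\epsilon=m^{-\beta/(2\beta+d)},\qquad L=\Big\lceil\frac{\log_2m}{2\beta+d}\Big\rceil,\qquad \tau_\ell=\epsilon^22^{\ell(2\beta-d)}.$$
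We use cubes of levels $0\le\ell\le L$. For these levels,
$$\frac1{m\tau_\ell}\asymp2^{-2\ell\beta-(L-\ell)d}\le m^{-c}.\tag{1}$$
For a cube $\Box$, list the $k$ monomials of degree less than $\bar\beta$, in coordinates that map $\Box$ onto the unit cube. Let $\phi_\Box$ be this vector divided by $\sqrt k$, so that $|\phi_\Box|\le1$ on $\Box$.

**Windows.** Let $\mathcal H$ be the set of positive definite $k\times k$ matrices with $H\preceq m^2\mathrm{Id}$ and $\det H\ge1$. Their eigenvalues lie in $[m^{-2k},m^2]$. Hence there is $\mathcal N\subset\mathcal H$ of size $m^{O(1)}$, containing $\mathrm{Id}$, such that every $H\in\mathcal H$ has an element of $\mathcal N$ between $H/2$ and $2H$.

Partition the closed unit ball of $\mathbb R^k$ into $\Lambda\lessapprox1$ tiles of diameter at most $1/\log m$, and fix a point $z_i$ in tile $i$. A *window* is a pair $w=(H,I)$ with $H\in\mathcal N$ and $I\subset\{1,\dots,\Lambda\}$. The set $\mathcal W$ of windows has $\log|\mathcal W|\lessapprox1$. In a cube $\Box$, write
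$$z(x)=H^{1/2}\phi_\Box(x),\qquad S_i=\{x\in\Box:z(x)\in\text{tile }i\},\qquad S_w=\bigcup_{i\in I}S_i.$$
Put $s=8^{-k/2}/3$. Call $w$ *spanning* if every unit vector $e$ satisfies $|H^{1/2}e|>sm$, or $|e\cdot z_i|>s/2$ for some $i\in I$.

**Choosing windows.** Put $\Gamma=\Lambda(1+2k\log m)$. For a measure $\mu$ and a cube $\Box$ of level $\ell$, let
$$\mathrm{cost}_\mu(w)=\min\Big(\frac{\mu(\Box\setminus S_w)}{\tau_\ell},\,2\Gamma\Big)+|I|+\Lambda\log\frac{m^{2k}}{\det H}.$$
With independent $g_\Box\sim N(0,\mathrm{Id})$, define the random field
$$W=\sum_{\ell\le L}(\ell+1)^{-2}\sum_{\Box\text{ of level }\ell}(g_\Box\cdot\phi_\Box)\mathbb 1_\Box.$$
Given $W$, draw one window in each cube, independently, with probability proportional to $\exp(-\gamma\,\mathrm{cost}_{e^W\mu}(w))$, where $\gamma=2\log(m^2|\mathcal W|)$. Call the resulting list $\mathbf w$ a *layout*. Let $\mathcal M_\mu$ be its law, averaged over $W$.

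**Local fits.** For a window $w$, fix $I_0\subset I$ such that $(z_i)_{i\in I_0}$ is a basis of maximal volume for the span of $(z_i)_{i\in I}$. Define
$$F_\mu(a)=\frac{Ha}{m^2}-\sum_{i\in I_0}z_i\log\int_{S_i}e^{-a\cdot z}\,d\mu,\qquad a\in\mathbb R^k.$$
If $w$ is spanning and $\mu(S_i)>0$ for all $i\in I$, then $F_\mu$ has a unique zero $a(\mu)$, as shown in Appendix A. Otherwise set $a(\mu)=0$.

Given a layout, let $T_{\mathbf w,\mu}(x)=a(\mu)\cdot z(x)$, computed in the smallest cube whose set $S_w$ contains $x$. If there is no such cube, let $T_{\mathbf w,\mu}(x)=0$.

**Procedure 1** (Shared windows).

SETUP. Split $m$ points of each sample into two halves. The empirical measures are $\hat P,\hat Q$ for training and $\hat P',\hat Q'$ for validation. The guesses are the pairs $(\beta,d)$ with $d\in\{1,\dots,D\}$ and $\beta\in(0,\bar\beta]$ a multiple of $1/\log m$. The shared randomness is a sequence of independent seeds.

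CANDIDATES. For each seed and each guess, use Lemma 1 to draw $\mathbf w\sim\mathcal M_{\hat Q}$ and $\mathbf w'\sim\mathcal M_{\hat P}$. Set $A=\exp(T_{\mathbf w,\hat Q})$ and $B=\exp(T_{\mathbf w',\hat P})$. List the constant $1$ first, then these quotients in order of seed, and keep the first $2^b$.

SELECTION. Among the candidates with $\sup\hat f_j\le\log m$, return a minimizer of
$$\int\hat f_j^2\,d\hat P'-2\int\hat f_j\,d\hat Q'+\mathrm{pen}(j),\qquad \mathrm{pen}(j)=\frac{(\log m)^3\log(jm)}m.$$

## 5 ANALYSIS

### 5.1 Sufficient Tuning

Some guess has the correct $d$ and is within $1/\log m$ of $\beta$. This error changes $\epsilon$, $2^L$ and $\tau_\ell$ only by constant factors, so we analyze that guess as if it were exact.

Call a layout *good* if, in every cube $\Box$ that meets $\mathcal X$, its window is spanning and satisfies
$$\hat P(\Box\setminus S_w)\le C_1\Gamma\tau_\ell,\qquad \hat P(S_i)\ge\tau_\ell/C_1\quad(i\in I).\tag{2}$$

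**Lemma 2** (Layouts are usually good). *For a suitable constant $C_1$, we have $\mathcal M_{\hat P}(\text{good})\ge3/4$.*

**Lemma 3** (A shared good layout is accurate). *With probability at least $1-1/m$, for every good $\mathbf w$ the function $g=\exp(T_{\mathbf w,\hat Q}-T_{\mathbf w,\hat P})$ satisfies $\sup g\lesssim1$ and $\|g-f\|_{2,P}\lessapprox\epsilon$.*

**Lemma 4** (The two halves draw similar layouts). *Let $\mathcal K=\mathrm{KL}(\mathcal M_{\hat P}\,\|\,\mathcal M_{\hat Q})$. With probability at least $1-1/m$, we have $\mathcal K\lesssim1$ if $\beta>d/2$, and $\mathcal K\lessapprox m^{\theta^*}$ otherwise.*

**Lemma 5** (Validation). *Take any list of nonnegative candidates that is independent of the validation data and contains the constant $1$. With probability at least $1-1/m$, the selection step gives*
$$\|\hat f_J-f\|_{2,P}^2\le3\|\hat f_j-f\|_{2,P}^2+4\,\mathrm{pen}(j)$$
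*for every $j$ with $\sup\hat f_j\le\log m$.*

*Proof of Theorem 1.* Condition on training samples for which Lemmas 3 and 4 hold, and put $t=4(\mathcal K+1)$. Under $\mathcal M_{\hat P}$, the positive part of $\log(\mathcal M_{\hat P}/\mathcal M_{\hat Q})$ has mean at most $\mathcal K+1$. It therefore exceeds $t$ with probability at most $1/4$. Together with Lemma 2, this gives
$$\sum_{\mathbf w\text{ good}}\min\big(\mathcal M_{\hat P}(\mathbf w),\mathcal M_{\hat Q}(\mathbf w)\big)\ge e^{-t}/2.$$
By Lemma 1, each seed gives both halves the same good layout with probability at least $e^{-t}/4$. So one of the first $\lceil4e^t\log m\rceil$ seeds succeeds, except with probability $1/m$.

There are $O(\log m)$ guesses, so the successful candidate has index $j\lesssim e^t\log^2m$. By Lemma 4, this index is within the stated budget and $\mathrm{pen}(j)\lessapprox\epsilon^2$. Lemmas 3 and 5 finish the proof. □

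### 5.2 Necessary Tuning

A *game* is a discrete random triple $(U,V,\Delta)$ with $\Delta$ real. Its *loss* is the infimum of $\mathbb E[\![a(U)-a'(V)-\Delta]\!]$ over real functions $a,a'$. Shared or private randomness does not lower this infimum.

**Lemma 6** (Repetition). *There is a universal $c_0>0$ with the following property. Let $(U_i,V_i,\Delta_i)_{i\le K}$ be independent copies of a game with loss at least $v$. For any real functions $a_i$ of $(U_1,\dots,U_K)$ and $a'_i$ of $(V_1,\dots,V_K)$,*
$$\Pr\Big(\frac1K\sum_i[\![a_i-a_i'-\Delta_i]\!]\le c_0v\Big)\le\exp(-c_0^2v^2K).$$

We now fix the scales for Theorem 2. Choose $0<\rho<(\theta^*-\theta)/(d+\kappa\theta^*)$ so close to the upper end that $(1-\kappa\rho)\beta/(2\beta+d)<\alpha$. Take
$$R\asymp m^\rho,\qquad r\asymp m^{-(1-\kappa\rho)/(2\beta+d)},\qquad h=rR,\qquad K=h^{-d}.$$
Then
$$r^{2\beta+d}\asymp R^\kappa/m,\qquad r^{2\beta}K\asymp m^{\theta'},\quad\text{where }\theta'=(1-\kappa\rho)\theta^*-d\rho>\theta.\tag{3}$$
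In particular $h\to0$. We may take $R$ to be a power of two and $1/h$ to be an integer.

**Lemma 7** (A hard game in one cell). *There are $\Xi=m^{o(1)}$, a finite set $S\subset(0,1)^d$, and a finitely valued random triple $(\mu,\psi,x)$ as follows. Here $\mu$ is a measure on $S$, the function $\psi$ is smooth and supported in $(0,1)^d$, and $x\in S$. Write $\mu'=e^\psi\mu$.*

*(a) We have $\|\psi\|_\beta\le h^\beta/\log m$. Both measures have total mass in $[1/\Xi,\Xi]$, and $(\mu,\mu')$ has the same law as $(\mu',\mu)$.*

*(b) The conditional law of $x$ given $(\mu,\psi)$ is at most $\Xi\mu$.*

*(c) Given the triple, draw independent Poisson processes $\Pi'$ and $\Pi$ with intensities $(2\Xi n/K)\mu'$ and $(2\Xi N/K)\mu$. The game $U=(x,\Pi')$, $V=(x,\Pi)$, $\Delta=\psi(x)$ has loss at least $v=r^\beta m^{-o(1)}$.*

*Proof of Theorem 2.* We work on $[0,1]^d\times\{0\}$, which satisfies the covering condition. Functions are extended constantly in the other coordinates.

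*A random pair in $\mathcal P$.* Split $[0,1]^d$ into $K$ cells of side $h$. Place an independent, spatially rescaled copy $(\mu_i,\psi_i,x_i)$ of the triple in each cell. With normalizing constants $Z$ and $Z'$, let
$$P=\frac1Z\sum_i\mu_i,\qquad Q=\frac1{Z'}\sum_i\mu_i',\qquad \log f=\sum_i\psi_i+\log\frac Z{Z'}.$$
By (a), $\|\log f\|_\beta\lesssim1/\log m$, so $(P,Q)\in\mathcal P$. The difference $Z-Z'$ is a sum of $K$ independent symmetric terms of size at most $\Xi$, and $Z,Z'\ge K/\Xi$. Using (3),
$$\mathbb E|\log(Z/Z')|\le\Xi^2K^{-1/2}=o(v).\tag{4}$$

*Samples.* Run the Poisson processes of (c) in every cell. With probability $1-o(1)$ they contain at least $n$ and $N$ points in total. Taking the first $n$ and $N$ points in random order then gives samples from $Q^n$ and $P^N$. On the exceptional event use any fixed sample. We absorb the random orderings into $\omega$.

*Candidates as strategies.* For fixed $\omega$, only finitely many samples and evaluation points can occur. We may therefore replace zero values of $A_j$ and infinite values of $B_j$ by positive finite ones, without changing $[\![\log(\hat f_j/f)]\!]$. Apply Lemma 6 with $a_i=\log A_j(x_i)$ and $a_i'=\log B_j(x_i)$. By (3), $2^b\exp(-c_0^2v^2K)\to0$. A union bound and (4) show that, with probability $1-o(1)$,
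$$\frac1K\sum_i[\![\log(\hat f_j/f)(x_i)]\!]\ge\frac{c_0v}2\qquad\text{for every }j.\tag{5}$$

*From the points $x_i$ to the risk.* Let $J$ minimize $\|\hat f_j-f\|_{1,P}$. It is determined by $\omega$, the Poisson processes and the pairs $(\mu_i,\psi_i)$. Given all of these, $x_i$ still has law at most $\Xi\mu_i$, by (b). So for $j=J$, the left side of (5) has conditional mean at most
$$\frac{\Xi Z}K\int[\![\log(\hat f_J/f)]\!]\,dP\ \lesssim\ \Xi^2\|\hat f_J-f\|_{1,P}.$$
On the event $\|\hat f_J-f\|_{1,P}\le m^{-\alpha}$, this bound is $o(v)$. Markov's inequality and (5) then force that event to have probability $o(1)$. This holds on average over our random pair, and hence for some pair in $\mathcal P$. □

## 6 FINAL REMARKS

Writing down a direct estimate takes about $m^{d/(2\beta+d)}$ bits. In the range $1<\beta<d/2$, a plug-in can save a factor equal to the squared minimax rate, and no more. Outside that range, polylogarithmically many bits make it nearly optimal.

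Several limits should be kept in mind. The lower bound is a worst case over $P$, and its distributions are atomic and highly clustered. Theorem 1 needs $f$ bounded away from zero and infinity, and its logarithmic factors depend on $D$. Procedure 1 is not claimed to be computationally efficient, and its two factors need not estimate Lebesgue densities. Finally, we locate the critical exponent $\theta^*$ exactly, but below it Corollary 1 determines $\alpha_{\rm opt}(\theta)$ only to within a factor $(d+2)/(d+2-2\beta)$.

## References

[1] S. Kpotufe. Lipschitz density-ratios, structured data, and data-driven tuning. In *AISTATS*, 2017.

[2] V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

[3] M. Sugiyama, T. Suzuki, and T. Kanamori. *Density Ratio Estimation in Machine Learning*. Cambridge University Press, 2012.

[4] J. E. Kelsall and P. J. Diggle. Kernel estimation of relative risk. *Bernoulli*, 1:3–16, 1995.

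[5] T. M. Davies, J. C. Marshall, and M. L. Hazelton. Tutorial on kernel estimation of continuous spatial and spatiotemporal relative risk. arXiv:1707.06888.

[6] L. Devroye and L. Györfi. *Nonparametric Density Estimation: The $L_1$ View*. Wiley, 1985.

[7] T. Kanamori, S. Hido, and M. Sugiyama. A least-squares approach to direct importance estimation. *Journal of Machine Learning Research*, 10, 2009.

[8] S. Xu, Z. Yu, and J. Huang. Estimating unbounded density ratios: applications in error control under covariate shift. arXiv:2504.01031.

[9] H. Holzmann and A. Meister. Local polynomial density ratio estimation. arXiv:2609.38412.

[10] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27, 1998.

[11] T. Holenstein. Parallel repetition: simplification and the no-signaling case. *Theory of Computing*, 5, 2009.

[12] A. Rao. Parallel repetition in projection games and a concentration bound. *SIAM Journal on Computing*, 40, 2011.

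[13] R. Raz. A counterexample to strong parallel repetition. *SIAM Journal on Computing*, 40, 2011.

[14] G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes and rounding in high dimensions. In *FOCS*, 2008.

[15] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[16] M. Bun et al. Stability is stable: connections between replicability, privacy, and adaptive generalization. In *STOC*, 2023.

[17] C. R. Loader. Local likelihood density estimation. *Annals of Statistics*, 24, 1996.

[18] N. L. Hjort and I. K. Glad. Nonparametric density estimation with a parametric start. *Annals of Statistics*, 23, 1995.

## A UPPER-BOUND LEMMAS

We use two elementary facts. First, let $\hat y$ be an average of at least $m/3$ i.i.d. variables in $[0,M]$ with mean $y$. Bernstein's inequality gives, with probability at least $1-2e^{-t}$,
$$\big|\sqrt{\hat y}-\sqrt y\,\big|\lesssim\sqrt{Mt/m}.\tag{6}$$
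Second, Taylor's theorem gives, for each cube $\Box$ of level $\ell$, a vector $c_\Box$ with
$$|c_\Box|\lesssim1,\qquad |u-c_\Box\cdot\phi_\Box|\lesssim2^{-\ell\beta}\ \text{ on }\Box.\tag{7}$$

*Proof of Lemma 2.* We have $\sup|W|\le\sum_\ell(\ell+1)^{-2}\max_{\Box\text{ of level }\ell}|g_\Box|$. The right side has mean $\lesssim\sum_\ell(\ell+1)^{-3/2}$, and it is an $O(1)$-Lipschitz function of a standard Gaussian vector. Hence
$$\mathbb E\,e^{\sup|W|}\lesssim1,\tag{8}$$
and $\sup|W|\le C$ with probability at least $7/8$.

Put $\mu=e^W\hat P$. In one cube, the drawn window has cost more than $1/2$ above the minimum with probability at most $|\mathcal W|e^{-\gamma/2}=m^{-2}$. Only $O(m)$ cubes meet $\mathcal X$. So with probability at least $7/8$, all their windows are within $1/2$ of the minimum. Consider such a window $w=(H,I)$.

The window with $H=\mathrm{Id}$ and all tiles has cost $\Gamma$. Hence $\mu(\Box\setminus S_w)\le2\Gamma\tau_\ell$. Removing $i$ from $I$ changes the cost by at most $\mu(S_i)/\tau_\ell-1$, so $\mu(S_i)\ge\tau_\ell/2$. Since $W$ is bounded, (2) follows.

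Suppose $w$ is not spanning, as witnessed by $e$. Then $|H^{1/2}e|\le sm$, and $|e\cdot z(x)|\le s$ on $S_w$. Put
$$H'=\tfrac14\big(H+s^{-2}H^{1/2}ee^\top H^{1/2}\big).$$
This matrix satisfies $H'\preceq m^2\mathrm{Id}$ and $\det H'=4^{-k}(1+s^{-2})\det H$, so it lies in $\mathcal H$. Also $\phi_\Box^\top H'\phi_\Box\le1/2$ on $S_w$. Take $H''\in\mathcal N$ between $H'/2$ and $2H'$. The window with matrix $H''$ and all tiles covers $S_w$, and $\det H''\ge9\det H$. Its cost is at most $\mathrm{cost}_\mu(w)+\Lambda-2\Lambda$, a contradiction. □

*Proof of Lemma 3.* Consider a spanning window and a measure with $\mu(S_i)>0$ for all $i\in I$. By Cramer's rule and the maximality of the volume, each $z_i$ with $i\in I$ is a combination of $(z_j)_{j\in I_0}$ with coefficients in $[-1,1]$. The spanning property therefore gives
$$H/m^2+\sum_{i\in I_0}z_iz_i^\top\succeq\frac{s^2}{4k}\mathrm{Id}.$$
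The Jacobian of $F_\mu$ is $H/m^2+\sum_{i\in I_0}z_i\bar z_i^\top$, where $\bar z_i$ is a weighted mean of points of tile $i$. Since $|\bar z_i-z_i|\le1/\log m$, the symmetric part of the Jacobian is at least $c\,\mathrm{Id}$ everywhere. So $F_\mu$ is strongly monotone. It has a unique zero, and
$$|a-a(\mu)|\lesssim|F_\mu(a)|\qquad\text{for all }a.\tag{9}$$

*Masses.* Apply (6), with a union bound over windows, tiles and cubes meeting $\mathcal X$. By (1), the bounds (2) then imply the same bounds for $P$ and $Q$, with other constants. Fix a cube and a spanning window that satisfy these population bounds.

*Bias.* Put $a_*=H^{-1/2}c_\Box$, so that $a_*\cdot z=c_\Box\cdot\phi_\Box$ and $|Ha_*|/m^2\lesssim1/m$. Since $dQ=e^udP$ and $F_P(a(P))=0$, (7) gives $|F_Q(a(P)+a_*)|\lesssim2^{-\ell\beta}$. By (9),
$$|a(Q)-a(P)-a_*|\lesssim2^{-\ell\beta}.$$

*Noise.* By (9), $|a(P)|\lesssim|F_P(0)|\lesssim\log m$. So $e^{-a(P)\cdot z}$ varies by a bounded factor on each $S_i$. By (6), its integrals over $S_i$ under $\hat P$ and $P$ agree to relative error $\lessapprox(m\tau_\ell)^{-1/2}$, simultaneously for all these cubes and windows. Applying (9) to $\hat P$ gives $|a(\hat P)-a(P)|\lessapprox(m\tau_\ell)^{-1/2}$. The same holds for $Q$.

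*Integration.* Let $x$ be assigned to a cube of level $\ell$ that meets $\mathcal X$. By the last two steps and (1), $|\log g(x)-u(x)|$ is both $\lesssim1$ and $\lessapprox2^{-\ell\beta}$. At all other points $g=1$. Thus $\sup g\lesssim1$.

Points assigned to a level $\ell<L$ are uncovered at level $\ell+1$. Their $P$-mass is therefore $\lessapprox2^{\ell d}\tau_{\ell+1}\asymp\epsilon^22^{2\ell\beta}$, and they contribute $\lessapprox\epsilon^2$ to $\|g-f\|_{2,P}^2$. Level $L$ contributes $\lessapprox2^{-2L\beta}\lesssim\epsilon^2$. Unassigned points have mass $\lessapprox\tau_0=\epsilon^2$. Summing over the levels proves the lemma. □

*Proof of Lemma 4.* On $\mathcal X$, let $\bar u$ be the level-$L$ approximation in (7), so that $|u-\bar u|\lesssim\epsilon$. Telescoping over levels gives
$$\bar u=\sum_{\Box\text{ meeting }\mathcal X}(\delta_\Box\cdot\phi_\Box)\mathbb 1_\Box,\qquad|\delta_\Box|\lesssim2^{-\ell\beta}.$$
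On $\mathcal X$, subtracting $\bar u$ from $W$ thus amounts to shifting $g_\Box$ by $(\ell+1)^2\delta_\Box$. Make this change of variables on the $Q$ side. Let
$$\eta_\Box=\max_w\big|\mathrm{cost}_{e^W\hat P}(w)-\mathrm{cost}_{e^{W-\bar u}\hat Q}(w)\big|.$$
By Hoeffding's lemma, the two window distributions in $\Box$ have divergence at most $\gamma^2\eta_\Box^2/2$. Cubes that miss $\mathcal X$ have $\eta_\Box=0$. Data processing and the chain rule give
$$\mathcal K\ \lesssim\ \sum_{\ell\le L}(\ell+1)^42^{\ell(d-2\beta)}+\gamma^2\,\mathbb E_W\sum_{\Box\text{ meeting }\mathcal X}\eta_\Box^2.\tag{10}$$

Fix $W$. The masses of $\Box\setminus S_w$ under $e^W\hat P$ and $e^{W-\bar u}\hat Q$ have expectations within a factor $1+O(\epsilon)$ of each other. The map $y\mapsto\min(y^2,2\Gamma)$ is $O(\sqrt\Gamma)$-Lipschitz. So (6) and a union bound over $w$ give, for $p=\log m$ and with the expectation taken over the samples,
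$$\big(\mathbb E\,\eta_\Box^{2p}\big)^{1/p}\lessapprox\epsilon^2+\frac{e^{\sup|W|}}{m\tau_\ell}.$$
Now use Minkowski's inequality, (8), Markov's inequality and (1). With probability at least $1-1/m$, the second term of (10) is
$$\lessapprox\sum_{\ell\le L}\Big(2^{\ell d}\epsilon^2+2^{2\ell(d-\beta)-Ld}\Big)\lessapprox m^{\theta^*}+2^{-Ld}.$$
If $\beta>d/2$, this is $o(1)$ and the first term of (10) is bounded. Otherwise both terms are $\lessapprox m^{\theta^*}$. □

*Proof of Lemma 5.* Put $\mathcal R(g)=\int g^2d\hat P'-2\int g\,d\hat Q'$. For $0\le g\le\log m$, the difference $\mathcal R(g)-\mathcal R(f)$ has mean $\|g-f\|_{2,P}^2$. Its summands are $O(\log^2m)$, with variances $\lesssim\|g-f\|_{2,P}^2\log^2m$. By Bernstein's inequality and a union bound with weights $j^{-2}$, with probability at least $1-1/m$,
$$\big|\mathcal R(\hat f_j)-\mathcal R(f)-\|\hat f_j-f\|_{2,P}^2\big|\le\tfrac12\|\hat f_j-f\|_{2,P}^2+\mathrm{pen}(j)$$
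for all eligible $j$. Combine this with $\mathcal R(\hat f_J)+\mathrm{pen}(J)\le\mathcal R(\hat f_j)+\mathrm{pen}(j)$. □

*Proof of Proposition 1.* Take dyadic sides $h_1\asymp m^{-\theta/d}$ and $r_1\asymp(mh_1^{2\beta-2})^{-1/(d+2)}$. The range of $\theta$ allows $r_1\le h_1$.

A *pilot* $u_0$ is a polynomial of degree less than $\beta$ on each of at most $C_0h_1^{-d}$ cubes of side $h_1$, and is zero elsewhere. Its coefficients are bounded multiples of $1/m$. A pilot is specified by $O(m^\theta\log m)$ bits. Put $t=\log^2m/m$, and let $\Box$ be the cube of side $r_1$ containing $x$. Each pilot gives the candidate
$$g(x)=\frac{e^{u_0(x)}\,(\hat Q(\Box)+t)}{\int_\Box e^{u_0}d\hat P+t}.$$

Consider the pilot made of rounded Taylor polynomials of $u$ on the cubes that meet $\mathcal X$. On each of them, $u-u_0$ is $O(h_1^{\beta-1})$-Lipschitz. By (6), with probability at least $1-1/m$ we have $\sup g\lesssim1$, and $|g-f|\lesssim h_1^{\beta-1}r_1+\sqrt{t/P(\Box)}$ on every $\Box$ of positive mass. Hence
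$$\|g-f\|_{2,P}^2\lesssim h_1^{2\beta-2}r_1^2+tr_1^{-d}.$$
Select by Lemma 5, where the penalty is $\lessapprox h_1^{-d}/m\le r_1^{-d}/m$. Substituting $r_1$ gives the claim. □

## B PROOF OF THE REPETITION LEMMA

Write $X_i=(U_i,V_i,\Delta_i)$ and $e_i=[\![a_i-a_i'-\Delta_i]\!]$, and let $\mathbf U,\mathbf V$ be the two full vectors. Put $p=c_0v\le1/2$. Suppose, for a contradiction, that $\Pr(\sum_ie_i\le pK)>e^{-p^2K}$.

**A test event.** Give each index an independent type $\mathsf u$, $\mathsf v$ or $*$, with probabilities $(1-p)/2$, $(1-p)/2$ and $p$. Let $\Omega_i$ record the type, together with $U_i$, $V_i$ or $(X_i,s_i)$ respectively. Here the $s_i$ are independent and uniform on $[0,1]$. Given $\Omega$, the $X_i$ are independent, and $\mathbf U$ is independent of $\mathbf V$.

Over the indices of type $*$, form the integer vectors
$$\big(\lfloor a_i-\Delta_i+s_i\rfloor\big)_i\qquad\text{and}\qquad\big(\lfloor a_i'+s_i\rfloor\big)_i.$$
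The first is a function of $(\Omega,\mathbf U)$ and the second of $(\Omega,\mathbf V)$. Let $\mathcal E$ be the event that they coincide, let $\zeta$ be their common value, and let $\pi=\Pr(\cdot\mid\mathcal E)$.

Given all the $X_i$, the event $\mathcal E$ has probability $\prod_i(1-pe_i)$. This lies between $e^{-2p\sum e_i}$ and $e^{-p\sum e_i}$. Hence $\Pr(\mathcal E)\ge e^{-3p^2K}$ and $\mathbb E_\pi e^{p\sum e_i}\le1/\Pr(\mathcal E)$. By Jensen's inequality,
$$\sum_i\mathbb E_\pi e_i\le3pK.\tag{11}$$

**Conditioning carries little information.** Let $\nu$ be the original law of one pair $(X_i,\Omega_i)$. Relative entropy with respect to a product measure is superadditive, so
$$\sum_i\mathrm{KL}(\pi_{X_i,\Omega_i}\,\|\,\nu)\le\log\frac1{\Pr(\mathcal E)}\le3p^2K.\tag{12}$$
Let $q_1$ and $q_2$ be the original laws of the two integer vectors given $\Omega$. The law $\pi(\cdot\mid\Omega,\zeta)$ arises from $\Pr(\cdot\mid\Omega)$ by conditioning on an event of probability $q_1(\zeta)q_2(\zeta)$. Moreover,
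$$\mathbb E_\pi\frac1{q_1(\zeta)}\le\frac{\mathbb E\sum_yq_2(y)}{\Pr(\mathcal E)}=\frac1{\Pr(\mathcal E)},$$
and likewise for $q_2$. Superadditivity and Jensen's inequality give
$$\sum_i\mathbb E_\pi\mathrm{KL}(\pi_{X_i\mid\Omega,\zeta}\,\|\,\nu_{X_i\mid\Omega_i})\le\mathbb E_\pi\log\frac1{q_1(\zeta)q_2(\zeta)}\le6p^2K.\tag{13}$$

**Extracting a strategy for one game.** Fix an index $i$ whose terms in (11), (12) and (13) are at most $9p$, $9p^2$ and $18p^2$. Giving $i$ the type $*$ only adds a constraint to $\mathcal E$, so this type has $\pi$-probability at most $p$. Let $\sigma$ be $\pi$ conditioned on $i$ not having type $*$, and put $Y=(\Omega_{-i},\zeta)$.

Under $\sigma$, the type of $i$ is uniform on $\{\mathsf u,\mathsf v\}$ and independent of $(X_1,\dots,X_K,Y)$. By (12) and Pinsker's inequality, $\sigma_{X_i}$ is within $O(p)$ of $\nu_{X_i}$ in total variation. Applying (13) to each of the two types then shows that $\sigma_{X_i,Y}$ is within $O(p)$ of both
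$$\nu_{X_i}\,\sigma_{Y\mid U_i}\qquad\text{and}\qquad\nu_{X_i}\,\sigma_{Y\mid V_i}.\tag{14}$$
Conditioning on $\zeta$ constrains $\mathbf U$ and $\mathbf V$ separately. So given $(X_i,Y)$ they are independent under $\sigma$, with laws $\sigma_{\mathbf U\mid U_i,Y}$ and $\sigma_{\mathbf V\mid V_i,Y}$.

Now play a single game, placing its inputs at index $i$. The two players use Lemma 1 to draw $Y$ from $\sigma_{Y\mid U_i}$ and from $\sigma_{Y\mid V_i}$. By (14), their draws agree except with probability $O(p)$. They then privately draw $\mathbf U$ and $\mathbf V$ from the conditional laws above, and answer $a_i$ and $a_i'$. Undefined conditional laws are chosen arbitrarily.

The resulting $(a_i,a_i',\Delta_i)$ is within $O(p)$ of its law under $\sigma$. The expected loss is therefore at most $18p+O(p)$, with universal constants. This is less than $v$ when $c_0$ is small, a contradiction. □

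## C THE HARD GAME

A *tree* on a finite set is a sequence of successively finer partitions, from the trivial partition to singletons. We require the parts at each level, called *nodes*, to have equal size. A function *exposes* a node if it is $O(1)$ in absolute value on that node and at most $-2\log m$ on its siblings. Put $B=\lceil e^{\sqrt{\log m}}\rceil$.

**Lemma 8** (Many points exposed by small slopes). *Let $1\le j\le d$ and $1\le M\le m^{O(1)}$. There is a set $\Sigma_j(M)$ in a ball of radius $O(1)$ about the origin of $\mathbb R^j$, with*
$$|\Sigma_j(M)|\ge M^{\,j-2+2^{1-j}}m^{-o(1)}.$$
*It has a tree of depth $O(\sqrt{\log m})$ and branching at most $B^j$, in which every non-root node is exposed by an affine function with gradient $O(M)$.*

*Proof.* For $j=1$ take a single point. For $j\ge2$, put $g=\lceil\log m\rceil$ and $q=gB$. Let $J$ be the largest integer with $q^{2J}\le M$, so that $J\lesssim\sqrt{\log m}$. The set consists of the points
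$$(p',p_j)=\big(w+q^{-J}y,\ |w|^2+2q^{-J}w\cdot y\big),$$
where $y\in\Sigma_{j-1}(\sqrt M)$ and $w=\sum_{i=1}^Jg\,\iota_iq^{-i}$ with digits $\iota_i\in\{0,\dots,B-1\}^{j-1}$.

The first $J$ levels of the tree fix the digits in order. For a node that fixes $i$ digits, with partial sum $\bar w$, use the affine function
$$-q^{2i}\big(p_j-2\bar w\cdot p'+|\bar w|^2\big)=-q^{2i}\big(|w-\bar w|^2+2q^{-J}(w-\bar w)\cdot y\big).$$
With $t=q^i|w-\bar w|$, its value is $-t^2+O(t)$. We have $t\lesssim1$ on the node and $t\ge g-1$ on its siblings, so the node is exposed. The gradient is $O(M)$.

The remaining levels follow the tree of $\Sigma_{j-1}(\sqrt M)$. Compose its exposing functions with $y=q^J(p'-w)$, which gives gradients $O(q^J\sqrt M)=O(M)$.

Finally, $B^J\ge\sqrt M/(qg^J)=\sqrt M\,m^{-o(1)}$. The exponent of $M$ in the size of the set is therefore $(j-1)/2+(j-3+2^{2-j})/2=j-2+2^{1-j}$. □

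*Proof of Lemma 7.*

**The support.** Fix a smooth function $\chi$, supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. Split the latter cube into $R^d$ subcubes. In the central part of each, place a copy of $\Sigma_d(R^{\beta-1})$ scaled by $c/R$. The union $S$ of these copies satisfies
$$|S|\ge R^{d+\kappa}m^{-o(1)}.\tag{15}$$

Build a tree on $S$ by halving the collection of subcubes $d\log_2R$ times, and then following Lemma 8. At a halving level, expose a node by $-2\log m$ times the sum of rescaled copies of $\chi$ over the subcubes of its sibling. This function vanishes on the node. At the later levels, use $\chi$ times the rescaled affine function of Lemma 8, whose gradient is $O(R\cdot R^{\beta-1})$.

For a node $E$, let $\Psi_E$ be its exposing function plus $\chi\log(|\mathrm{parent}(E)|/|E|)$. In both cases $\|\Psi_E\|_\beta\lesssim R^\beta\log m$.

**A path that isolates $x$.** Let $G\ge1$ be an integer, fixed below. Draw $x$ uniformly from $S$. Independently, draw $(\xi_y)_{y\in S}$ i.i.d. and uniform on $\{0,1/G,\dots,(2G-1)/G\}$. Start from $\mu_0(y)=e^{\xi_y}/|S|$, and put $T_0=\lceil r^{-\beta}\log^3m\rceil$.

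Go through the non-root nodes $E\ni x$ from the top down. For each one, multiply the measure by $e^{\Psi_E/T_0}$ a total of $T_0$ times, and then delete the mass outside $E$. At the end, apply $T_0$ equal steps of the form $e^{\mathrm{const}\cdot\chi}$ to reach the unit point mass $\delta_x$.

This defines $\mu_0,\dots,\mu_T=\delta_x$, where $T\lessapprox r^{-\beta}$ is deterministic. Every step is a *tilt* or a *deletion*. The exponent of each tilt has Hölder norm at most $h^\beta/\log m$.

Only $O(\sqrt{\log m})$ levels have an exposing function that is nonzero on its own node. So with $\Xi=e^{C\sqrt{\log m}}$, the following hold while node $E$ is being processed. We take $E=\{x\}$ in the final stage.

- The total mass is at most $\Xi$, and each point of $E$ has mass at least $1/(\Xi|E|)$.
- The deleted mass is at most $\Xi m^{-2}$.
- The measures and tilts depend on $x$ only through $E$.

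**The game.** Draw $t$ uniformly from $\{1,\dots,T\}$. Let $(\mu,\mu')$ be one of
$$(\mu_0,\mu_0),\qquad(\mu_t,\mu_t),\qquad(\mu_{t-1},\mu_t),\qquad(\mu_t,\mu_{t-1}),$$
each with probability $1/4$. If step $t$ is a deletion, replace the last two by $(\mu_t,\mu_t)$. Let $\psi$ be zero, or plus or minus the exponent of the tilt, accordingly.

Part (a) is now immediate. For part (b), condition on $\xi$, $t$, the choice of pair and the current node $E$, taking $E=S$ for the first choice. Then $(\mu,\psi)$ is determined and $x$ is uniform on $E$, so its law is at most $\Xi\mu$.

**Its loss.** By symmetry we may assume $N=m$. The process $\Pi$ then has intensity $s_0\mu$ with $s_0=2\Xi m/K$. Fix a strategy $(a,a')$ with expected loss $v_0$. For a given $x$, let $\mathrm{err}(\mu,\mu')$ be its conditional expected loss on that pair, and write $\mathrm{err}(\mu)=\mathrm{err}(\mu,\mu)$.

Let $c_x(\mu)$ be a real number $c$ minimizing $\mathbb E[\![a'(x,\Pi)-c]\!]$, where $\Pi$ has intensity $s_0\mu$. On the pair $(\mu,\mu)$ the two answers are independent. Hence, in expected $[\![\cdot]\!]$-distance, $a'$ is within $\mathrm{err}(\mu)$ of $c_x(\mu)$, and $a$ is within $2\,\mathrm{err}(\mu)$ of it. For a tilt, the triangle inequality gives
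$$\Big[\!\!\Big[c_x(\mu')-c_x(\mu)-\log\frac{\mu'(x)}{\mu(x)}\Big]\!\!\Big]\le\mathrm{err}(\mu)+2\,\mathrm{err}(\mu')+\mathrm{err}(\mu,\mu').\tag{16}$$
Suppose instead that the processes with intensities $s_0\mu$ and $s_0\mu'$ are within $1/2$ in total variation. Coupling them gives
$$[\![c_x(\mu')-c_x(\mu)]\!]\le2\,\mathrm{err}(\mu)+2\,\mathrm{err}(\mu').\tag{17}$$

A deletion satisfies (17), because $s_0\Xi m^{-2}\le1/2$, and it leaves the mass at $x$ unchanged. Summing (16) and (17) along the path and taking expectations,
$$\mathbb E\,[\![c_x(\mu_0)-\log\mu_0(x)-c_x(\delta_x)]\!]\lesssim Tv_0.\tag{18}$$
Thus a strategy with small loss must track the mass of the single point $x$. We finish by showing that it has too few observations to do so.

Take $G=\lceil3\sqrt{s_0/|S|}\,\rceil$. Fix $x$ and $(\xi_y)_{y\ne x}$, and let $\mu^{(i)}$ be the initial measure with $\xi_x=i/G$. Poisson laws with means $y$ and $y'$ are within $|\sqrt y-\sqrt{y'}|$ in total variation. So (17) applies to $\mu^{(i)}$ and $\mu^{(i+1)}$. For $0\le i<G$, this gives
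$$[\![c_x(\mu^{(i+G)})-c_x(\mu^{(i)})]\!]\le4\sum_{i'=0}^{2G-1}\mathrm{err}(\mu^{(i')}).$$
The right side has expectation at most $32Gv_0$.

On the other hand, $\log\mu^{(i+G)}(x)-\log\mu^{(i)}(x)=1$. Average over $i<G$, apply (18) to both measures, and use the triangle inequality. The result is
$$1\lesssim(T+G)\,v_0.$$
By (15) and (3),
$$\frac{s_0}{|S|}\le m^{1+o(1)}r^dR^{-\kappa}=r^{-2\beta}m^{o(1)}.$$
Hence $T+G\le r^{-\beta}m^{o(1)}$, and so $v_0\ge r^\beta m^{-o(1)}$. This proves (c). □
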